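# The Sufficient Local Search Radius for Minimum Vertex Cover on Random Graphs Jumps from Logarithmic to Linear at Average Degree e

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a swap neighborhood must be for all locally optimal vertex covers of a sparse random graph to be globally optimal. A vertex cover is *k-optimal* if it cannot be made smaller by adding and removing at most $k$ vertices in total. We consider the random graph $G(n,c/n)$ for constant $c\ne e$. First, we show for $c<e$ that, with high probability, the least $k$ for which every $k$-optimal cover is minimum is $\Theta(\log n)$, and that hill-climbing with such a radius takes polynomial time. Moreover, the worst $k$-optimal cover exceeds the optimum by $O(1+ne^{-\Omega(k)})$ in expectation. Then, we show for every $c>e$ that no sublinear radius suffices: for every $k=o(n)$, with high probability some $k$-optimal cover exceeds the optimum by $\Omega(n/k)$. The lower bounds concern the worst local optimum, not a particular rule for choosing swaps.

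## Introduction

A vertex cover of a graph is a vertex set that meets every edge. Finding a smallest one is NP-hard (Karp 1972), yet local search solves many large sparse instances of this problem optimally.

MINIMUM VERTEX COVER

**Input:** A graph $G=(V,E)$.
**Task:** Find a vertex cover of $G$ with as few vertices as possible.

In parameterized local search (Fellows et al. 2012), a cover is improved by *$k$-swaps*, which change the status of at most $k$ vertices. Katzmann and Komusiewicz (2017) made this approach practical for moderate $k$. They found that $k=21$ gave an optimal solution on 91% of their benchmark graphs and suggested that this phenomenon could explain the success of local search. They also asked for a systematic study of the sufficient radius and of its dependence on the initial cover. Later work has accelerated the search of the neighborhood (Komusiewicz and Morawietz 2022).

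Here, we determine the radius that suffices for *every* initial cover in the standard model of sparse random graphs. The *excess* of a cover is its size minus the minimum size. Let $\operatorname{gap}_k(G)$ be the largest excess of a $k$-optimal cover of $G$, and define the *sufficient radius*

$$\rho(G):=\min\{k : \operatorname{gap}_k(G)=0\}.$$

Every cover can be reached from the trivial cover $V$ by improving 1-swaps. Hence, $\operatorname{gap}_k(G)$ is also the worst outcome of hill-climbing from $V$. For $G=G(n,c/n)$ with constant $c>0$, we prove the following.

- If $c<e$, then $\rho(G)=\Theta(\log n)$ with high probability, and hill-climbing with a logarithmic radius finds a minimum cover in polynomial time with high probability. Moreover, $\mathbb E\operatorname{gap}_k(G)=O(1+ne^{-\Omega(k)})$ (Theorem 4).
- If $c>e$, then for every $k=o(n)$ we have $\operatorname{gap}_k(G)=\Omega(n/k)$ with high probability. Consequently, $\rho(G)/n$ is bounded away from zero in probability (Theorem 13).

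Thus, the sufficient radius jumps from logarithmic to linear, with no polynomial regime for any $c\neq e$. Below $e$, the worst error decays exponentially in $k$, which is consistent with the rapid improvement seen in the experiments. Above $e$, it decays no faster than $1/k$.

The value $e$ is known as the threshold for leaf removal (Karp and Sipser 1981; Bauer and Golinelli 2001). The failure of that algorithm, however, does not bound the size of improving swaps. Weigt and Hartmann (2001) predicted that replica symmetry breaks at $c=e$. Barthel and Hartmann (2004) found numerically that the minimum covers split into clusters there, and they noted that such clustering often comes with suboptimal local optima.

The closest rigorous results that we know require a sufficiently large average degree. In that regime, Coja-Oghlan and Efthymiou (2015) show that large independent sets shatter and typically cannot be enlarged substantially without exchanging a constant fraction of their vertices. Gamarnik and Sudan (2017) show that local algorithms are suboptimal. These results concern errors linear in $n$ and use moment computations that do not reach down to $e$. Our lower bound holds for every $c>e$ and for errors that grow arbitrarily slowly.

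The main idea of the lower bound is as follows. Suppose that small swaps suffice. Then a maximum independent set of a slightly larger graph can be repaired locally to a nearly maximum independent set of $G$. We show that this forces $G$ to satisfy the zero-temperature cavity equations (Mézard and Parisi 2003) approximately, and that the value given by these equations is too large when $c>e$.

The proofs adapt several known ideas. These are crowns (Chor, Fellows, and Juedes 2004), the pinning of random variables (Montanari 2008; Coja-Oghlan and Perkins 2019), and interpolation (Franz and Leone 2003; Panchenko and Talagrand 2004). Perturbing an interpolation bound to show that it is not tight has been used for regular graphs by Harangi (2023) and by Csóka and Harangi (2027). We prove the versions that we need.

**Preliminaries.** We work with independent sets, the complements of vertex covers. We write $\alpha(G)$ for their maximum size and $\operatorname{def}(I):=\alpha(G)-|I|$ for the *deficit* of $I$, which is the excess of $V\setminus I$. Open and closed neighborhoods are denoted by $N(\cdot)$ and $N[\cdot]$, and $x_+:=\max(x,0)$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. Constants may depend on $c$.

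We use the *Mecke formula*: if $R$ is a multiset of $\mathrm{Po}(r)$ independent samples from some distribution and $u$ is one further sample, then

$$\mathbb E\sum_{w\in R}f(w,R-w)=r\,\mathbb E f(u,R).$$

## On the Structure of k-Optimal Solutions

We start with a deterministic condition under which local optima are global.

A *reset* is a pair $(U,A)$ where $A$ is a maximum independent set of $G[U]$ and $N(A)\subseteq U$ (compare Nemhauser and Trotter 1975). Its *size* is $|U|$. *Applying* it replaces an independent set $I$ by $(I\setminus U)\cup A$. The result is independent and at least as large as $I$.

A reset is a *crown* if $U\setminus A$ can be matched into $A$. The matching edges and the unmatched vertices then partition $U$ into $|A|$ *cells*. Applying the crown enlarges $I$ if and only if some cell is disjoint from $I$.

**Lemma 1.** *Consider a family of resets of total size at most $t$ and a family of crowns of size at most $t$ each. If all but $s$ vertices of $G$ lie in a member of one of the families, then $\operatorname{gap}_{3t}(G)\le s$.*

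*Proof.* Apply the resets of the first family in some order, and regard this as one operation. Then apply the crowns one by one. Each operation overwrites at most $t$ vertices with a fixed pattern and does not decrease the size of the set.

Let $I$ be $3t$-optimal. We claim that, starting from $I$, no operation increases the size. This is clear for the first operation. Suppose that a later crown does. Then one of its cells is empty just before it is applied.

For each of the at most two vertices of this cell, choose the last earlier operation that overwrote it, if there is one. Apply only the chosen operations to $I$, in their original order. The cell is again empty, so applying the crown next gives a larger set. This is an improving $3t$-swap, a contradiction.

Hence, the final set has size $|I|$. The same operations turn a maximum independent set into a maximum independent set, and the two final sets agree on all but $s$ vertices. Thus, $\operatorname{def}(I)\le s$. □

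We find resets with the help of trees. A *partial tree* in $G$ is a rooted subtree in which some leaves are marked *open*, and every other vertex has all its neighbors among the vertices of the tree. We label it from the bottom up. Open vertices get the label ?. Any other vertex gets the label

- 1 if all its children have label 0, in particular if it has no children,
- 0 if some child has label 1, and
- ? otherwise.

Replacing open vertices by subtrees never changes a label 0 or 1.

**Lemma 2.** *(a) If a partial tree is an induced subgraph of $G$ and its root has label 0 or 1, then the root lies in a crown contained in the tree.*

*(b) Let $Z\subseteq V$, and let each vertex of $N(Z)\setminus Z$ be the root of a partial tree in $G-Z$ and have label 0 or 1. Assume that these trees are disjoint and that their union is an induced subgraph. Then $Z$ lies in a reset contained in the union of $Z$ and the trees.*

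*Proof.* (a) Select the root. For each selected vertex with label 1, select all its children. For each selected vertex with label 0, select one child with label 1. Let $U$ contain the selected vertices and $A$ those with label 1. Then $A$ is independent, $N(A)\subseteq U$, and every vertex of $U\setminus A$ is matched to its selected child. Hence, $(U,A)$ is a crown.

(b) Let $Z^+$ consist of $Z$ and the roots with label 1. All vertices of $N(Z^+)\setminus Z^+$ have label 0. Running the selection from each of them gives a crown $(U,A)$ disjoint from $Z^+$ with $N(Z^+)\setminus Z^+\subseteq U\setminus A$. If $B$ is a maximum independent set of $G[Z^+]$, then $(U\cup Z^+,A\cup B)$ is a reset. □

## A Logarithmic Radius Below e

In this section, $0<c<e$ and $G=G(n,c/n)$. We first label a Galton–Watson tree with offspring distribution $\mathrm{Po}(c)$ that is cut off at depth $j$, where the vertices at depth $j$ are open.

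Let $p_j$ be the probability that the root has label 1, and let $\bar p_j$ be the probability that its label is not 0. Then $p_0=0$, $\bar p_0=1$, and

$$p_{j+1}=f(\bar p_j),\qquad \bar p_{j+1}=f(p_j),\qquad\text{where } f(x)=e^{-cx}.$$

Since $(f\circ f)'(x)=c^2f(x)e^{-cf(x)}\le c/e<1$, both sequences converge to the solution $x^*$ of $x=f(x)$. From $cx^*e^{cx^*}=c<e$ we get $cx^*<1$.

Call an open vertex *relevant* if all vertices on its path to the root have label ?. A root with a child labeled ? has label ? if and only if no other child has label 1. By the Mecke formula, the expected number of relevant vertices is therefore $\prod_{i=1}^j c\bar p_i$. This tends to zero, and we fix a depth $h$ at which it is less than 1.

To *explore* $G$ from a vertex $v$, start with a queue containing $v$ and repeat the following until the queue is empty.

1. Remove a vertex $u$ from the queue.
2. Perform a breadth-first search from $u$ to depth $h$, examining only pairs that lead to undiscovered vertices. Call the resulting tree a *block*, and mark its vertices at depth $h$ as open.
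3. Label the block on its own and put its relevant vertices into the queue.

The blocks form a partial tree $\mathcal T_v$, whose open vertices are the open vertices of blocks that never entered the queue. Let $t_v$ be its number of vertices.

**Lemma 3.** *The root of $\mathcal T_v$ has label 0 or 1. Given the exploration, $\mathcal T_v$ fails to be induced with probability at most $ct_v^2/(2n)$. Moreover, there is a constant $a>0$ such that $\Pr(t_v>t)\le e^{-at}/a$ for all large $n$ and all $t\le\sqrt n$.*

*Proof.* If the root had label ?, then a path of vertices labeled ? would lead to an open vertex of $\mathcal T_v$. This vertex would have been relevant in its block and would have entered the queue, a contradiction. The second claim holds because unexamined pairs are still edges with probability $c/n$.

For the third claim, let $B$ be the number of new vertices in a block and $\xi\le B$ the number of relevant ones. In the Galton–Watson tree, $\mathbb E\xi<1$ and $B$ has all exponential moments. Choose $\eta>0$ with $\mathbb E(\xi-1+\eta B)<0$, and then $\theta>0$ with

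$$\mathbb E\,e^{\theta(\xi-1+\eta B)}<1.$$

As long as at most $\sqrt n$ vertices have been discovered, the conditional law of the next block converges uniformly to the Galton–Watson law. Its exponential moments are uniformly bounded, by comparison with offspring distribution $\mathrm{Bin}(n,c/n)$. Thus, for large $n$, the displayed inequality also holds in $G$, conditionally on the past.

Let $q$ be the current queue length and $t'$ the current number of discovered vertices. Then $e^{\theta(q+\eta t')}$ is a supermartingale until $q=0$ or $t'>t$. Optional stopping gives $\Pr(t_v>t)\le e^{\theta(1+\eta)-\theta\eta t}$. □

We can now prove the first half of the threshold.

**Theorem 4.** *For every $0<c<e$ there is a constant $b$ such that $G=G(n,c/n)$ has the following properties.*

1. *For all large $n$ and all $k$, we have $\mathbb E\operatorname{gap}_k(G)\le b(1+ne^{-k/b})$.*
2. *Whp, $b^{-1}\ln n\le\rho(G)\le b\ln n$.*
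3. *Whp, hill-climbing with radius $\lceil b\ln n\rceil$ finds a minimum vertex cover from every initial cover in polynomial time.*

*Proof.* (1) Let $t\le\sqrt n$. By Lemmas 2 and 3, a given vertex lies in no crown of size at most $t$ with probability at most $e^{-at}/a+O(1/n)$. Lemma 1 gives $\mathbb E\operatorname{gap}_{3t}(G)\le ne^{-at}/a+O(1)$. The claim follows because $\operatorname{gap}_k$ is nonincreasing in $k$ and at most $n$.

(2) Let $t:=\lceil(2/a)\ln n\rceil$. Whp, $t_v\le t$ for all $v$. Fix $\delta>0$. The expected number of vertices $v$ such that $s<t_v\le t$ and $\mathcal T_v$ is not induced is at most

$$\frac c{2a}\sum_{j>s}j^2e^{-a(j-1)},$$

which is less than $\delta$ for a large constant $s$. Thus, with probability at least $1-\delta-o(1)$, every vertex lies in a crown of size at most $t$ or is within distance $s$ of a cycle of length at most $s$.

The expected number of such cycles is bounded. Fix $j$, and condition on a given cycle being present. The ball of radius $s+1+j$ around it has bounded expected size. It converges in distribution to the corresponding ball in the cycle with independent $\mathrm{Po}(c)$ Galton–Watson trees attached.

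Let $Z$ be the ball of radius $s$, and mark the vertices at distance $s+1+j$ as open. Each vertex at distance $s+1$ has label ? with limiting probability $\bar p_j-p_j$, which tends to 0 as $j$ grows. For a large constant $j$, Lemma 2(b) thus applies to all these cycles with probability at least $1-\delta-o(1)$. The resulting resets have total size at most $t$ whp. By Lemma 1, $\rho(G)\le3t$ with probability at least $1-2\delta-o(1)$, and $\delta$ was arbitrary.

For the lower bound, consider a component that is a path on an odd number $\ell$ of vertices. Take its vertices in even positions, together with a maximum independent set of the rest of $G$. This set is not maximum, and every improving swap contains the whole path. For $\ell=O(\log n)$, the expected number of such components is $(1+o(1))\frac n{2c}(ce^{-c})^\ell$. If $\ell$ is a sufficiently small multiple of $\ln n$, then this tends to infinity, and the usual second moment argument gives such a component whp.

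(3) It suffices to consider connected swaps (Katzmann and Komusiewicz 2017, Lemma 2). The expected number of connected sets of size $j$ is at most $\binom nj j^{j-2}(c/n)^{j-1}\le n(ec)^j/c$. Whp, there are thus only polynomially many connected sets of size at most $\lceil b\ln n\rceil$. They can be listed in polynomial time by adding one vertex at a time, and hill-climbing performs at most $n$ swaps. □

## The Cavity Bound Above e

From now on, $c>e$. In this section, we define the value predicted by the cavity equations and show that $\alpha(G)/n$ stays strictly below it.

Let $\pi$ be a probability measure on $[0,1]$. Let $X,X_1,X_2,\dots$ be independent with law $\pi$, let $d\sim\mathrm{Po}(c)$ be independent of them, and put

$$Y:=\Big(1-\sum_{i=1}^dX_i\Big)_+.$$

We write $T\pi$ for the law of $Y$ and define

$$M(\pi,\pi'):=\iint\min(x,x')\,\pi(dx)\,\pi'(dx'),\qquad \mathcal B(\pi):=\mathbb EY+\frac c2M(\pi,\pi).$$

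The functional $\mathcal B$ is weakly continuous, so it attains its minimum, which we call $\beta$.

We will differentiate expectations as follows. Consider a bounded function of $\mathrm{Po}(c)$ independent points with law $\Lambda+\theta\Xi$, where $\Xi$ is a signed measure of total mass zero. The $j$-th derivative of its expectation in $\theta$ is obtained by adding $j$ points and integrating them against $(c\,\Xi)^{\otimes j}$.

**Lemma 5.** *Let $\pi$ minimize $\mathcal B$. Then*

1. *$T\pi=\pi$,*
2. *the support of $\pi$ is $[0,1]$ or $\{0,1/q,\dots,1\}$ for some integer $q\geq 1$, and*
3. *$c\,\mathbb EX>1$.*

*Proof.* (1) Let $\psi(x):=\mathbb E\min(X,x)-\mathbb E\min(Y,x)$. Since $(Y-x)_+=Y-\min(Y,x)$, the derivative of $\mathcal B$ in the direction $\delta_x-\pi$ is $c(\psi(x)-\int\psi\,d\pi)$. This is nonnegative for all $x$, so $\psi$ attains its minimum at every point of the support.

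The function $\psi$ is convex on each gap of the support, nondecreasing to the left of the support, and nonincreasing to its right. Hence, $\psi$ is constant. Differentiating gives $\Pr(X>x)=\Pr(Y>x)$ for almost all $x$.

(2) By (1), the support contains $(1-x_1-\dots-x_j)_+$ whenever it contains $x_1,\dots,x_j$. Thus, it contains 1 and 0. With $x\le z$ it also contains $1-z$ and $z-x=1-(1-z)-x$. Its image in $\mathbb R/\mathbb Z$ is therefore a closed subgroup.

(3) Let $t:=c\pi(\{1\})$, and let $\mu$ be the restriction of $c\pi$ to $(0,1)$. Let $m_0$ be the total mass of $\mu$ and $m_1$ its first moment, so that $c\,\mathbb EX=t+m_1$. We have $Y=1$ exactly when no $X_i$ with $i\le d$ is positive. Hence, $t=ce^{-t-m_0}$.

If $m_0=0$, then $te^t=c>e$ and thus $t>1$. If $m_0>0$ and $t\ge1$, then the claim is immediate. So assume that $m_0>0$ and $t<1$.

Let $\check\mu$ be the image of $\mu$ under $x\mapsto1-x$. On $(0,1)$, the equation $T\pi=\pi$ reads

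$$\check\mu=t\sum_{j\ge1}\frac{\mu^{*j}}{j!},\qquad\text{and hence}\qquad \mu*\check\mu=t\sum_{j\ge2}\frac{\mu^{*j}}{(j-1)!}.$$

Comparing masses on $(0,1)$ gives

$$m_0\le tm_0+\tfrac12(\mu*\check\mu)((0,1))=tm_0+\tfrac12\mu^{\otimes2}\{x<z\}\le tm_0+\tfrac14m_0^2.$$

Thus, $m_0\ge4(1-t)$. Comparing first moments, and using the symmetry of the $j$ summands, gives

$$m_0-m_1=tm_1+\iint_{x<z}x\,\mu(dx)\,\mu(dz)\le tm_1+\tfrac12m_0m_1.$$

Consequently,

$$m_1\ge\frac{m_0}{1+t+m_0/2}\ge\frac{4(1-t)}{3-t}>1-t.\qquad\square$$

The next lemma is an interpolation bound at zero temperature. Let $\zeta$ be a random probability measure on $[0,1]$ with independent copies $\zeta_1,\zeta_2,\dots$. We now draw each $X_i$ from $\zeta_i$ and define $Y$ as before. The bracket $\langle\cdot\rangle$ denotes the average over the $X_i$, with $d$ and the $\zeta_i$ fixed.

**Lemma 6.** *For every $\lambda>0$,*

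$$\limsup_{n\to\infty}\frac{\mathbb E\alpha(G)}n\le\frac1\lambda\mathbb E\ln\langle e^{\lambda Y}\rangle-\frac c{2\lambda}\mathbb E\ln\langle e^{-\lambda\min(X_1,X_2)}\rangle .$$

*Proof.* For $\theta\in[0,1]$, take a multigraph on $n$ vertices with $\mathrm{Po}(\theta cn/2)$ edges whose endpoints are independent and uniform. A vertex with a loop belongs to no independent set. Also take $\mathrm{Po}((1-\theta)cn)$ *fields*, where field $i$ sits at a uniform vertex and has value $X_i\sim\zeta_i$. The weight of a vertex is 1 minus the sum of its fields. Let $A$ be the maximum weight of an independent set, and put

$$F(\theta):=\lambda^{-1}\mathbb E\ln\langle e^{\lambda A}\rangle.$$

Then $F(0)=n\lambda^{-1}\mathbb E\ln\langle e^{\lambda Y}\rangle$. Moreover, $F(1)=\mathbb E\alpha(G)+O(1)$, since the multigraph can be coupled with $G$ so that they differ in $O(1)$ edges in expectation.

Let $h_v\in[0,1]$ be the decrease of $A$ when $v$ is deleted. A new edge $\{u,v\}$ decreases $A$ by $\min(h_u,h_v)$, and a new field $X$ at $u$ decreases it by $\min(h_u,X)$. For $x,x'\in[0,1]$,

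$$1-e^{-\lambda\min(x,x')}=\int_0^1\mathbf 1_{x>s}\,\mathbf 1_{x'>s}\,\lambda e^{-\lambda s}\,ds.$$

Consider the product of $\lambda e^{-\lambda s}ds$ on $[0,1]$ with the law of the existing field values, tilted by $e^{\lambda A}$. In its $L^2$ space, put $f_v:=\mathbf 1_{h_v>s}$ and $f_\zeta:=\zeta((s,1])$. The kernel

$$K(f,g):=-\frac1\lambda\ln\big(1-(f,g)\big)=\frac1\lambda\sum_{j\ge1}\frac{(f,g)^j}j$$

is positive semidefinite on these functions. A new edge changes $\lambda^{-1}\ln\langle e^{\lambda A}\rangle$ by $-K(f_u,f_v)$, and a new field changes it by $-K(f_u,f_\zeta)$. For independent uniform $u$ and $v$, we therefore get

$$F'(\theta)=-\frac{cn}2\mathbb EK(f_u,f_v)+cn\,\mathbb EK(f_u,f_\zeta)\le\frac{cn}2\mathbb EK(f_{\zeta_1},f_{\zeta_2}).$$

Since $K(f_{\zeta_1},f_{\zeta_2})=-\lambda^{-1}\ln\langle e^{-\lambda\min(X_1,X_2)}\rangle$, integrating over $\theta$ proves the claim. □

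**Lemma 7.** *If $c>e$, then $\limsup_n\mathbb E\alpha(G)/n<\beta$.*

*Proof.* Let $\pi$ minimize $\mathcal B$. If $\zeta$ has mean $\pi$, then, as $\lambda\to0$, the bound of Lemma 6 equals $\beta+\frac\lambda2\mathcal V+O(\lambda^2)$, where

$$\mathcal V:=\mathbb E\operatorname{Var}Y-\frac c2\,\mathbb E\operatorname{Var}\min(X_1,X_2)$$

and the variances refer to $\langle\cdot\rangle$. It suffices to find such a $\zeta$ with $\mathcal V<0$.

Call a random interval $\Gamma=[a,a']\subseteq[0,1]$ *admissible* if the law $\omega$ of a uniformly chosen endpoint is at most a constant multiple of $\pi$. Given such an interval and a small $\theta\ge0$, define $\zeta$ as follows. With probability $\theta$, it is uniform on $\{a,a'\}$. Otherwise, it is a point mass at a sample from $(\pi-\theta\omega)/(1-\theta)$. Then $\zeta$ has mean $\pi$.

Two conditionally independent samples $(X_i,X_i')$ from $\zeta_i$ have joint law $\Lambda+\theta\Xi$, where $\Lambda$ is the measure $\pi$ on the diagonal and

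$$\Xi=-\tfrac14\,\mathbb E\,(\delta_{a'}-\delta_a)^{\otimes2}.$$

Define $Y'$ from the $X_i'$. Up to a term that does not depend on $\theta$,

$$\mathcal V(\theta)=-\mathbb E[YY']+\frac c2\,\mathbb E[\min(X_1,X_2)\min(X_1',X_2')].$$

Clearly $\mathcal V(0)=0$. Let $\Gamma_1,\Gamma_2$ be independent copies of $\Gamma$, and write $|\cdot|$ for length. The mixed differences of $\min(x_1,x_2)$ and of $(Y-x_1-x_2)_+$ over $\Gamma_1\times\Gamma_2$ are $|\Gamma_1\cap\Gamma_2|$ and $|\Gamma_1\cap(Y-\Gamma_2)|$, respectively. Since $X$ and $Y$ both have law $\pi$, differentiating gives

$$\mathcal V'(0)=\frac c4\mathbb E|\Gamma\cap[0,Y]|^2-\frac c4\mathbb E|\Gamma\cap[0,X]|^2=0,$$

$$\mathcal V''(0)=\frac c{16}\Big(\mathbb E|\Gamma_1\cap\Gamma_2|^2-c\,\mathbb E|\Gamma_1\cap(Y-\Gamma_2)|^2\Big).\tag{1}$$

It remains to find an admissible interval for which (1) is negative. By Lemma 5, we have $c\,\mathbb EY>1$, and there are two cases.

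*Case 1: The support of $\pi$ is $\{0,1/q,\dots,1\}$.* Let $\Gamma$ be uniform among the $q$ intervals between consecutive support points. It is admissible, and the two expectations in (1) are $q^{-3}$ and $q^{-3}\,\mathbb EY$. Hence, (1) is negative.

*Case 2: The support of $\pi$ is $[0,1]$.* First let $\Gamma=[s,s+\eta]$ with $s$ uniform in $[0,1-\eta]$. The two lengths in (1) are $(\eta-|s_1-s_2|)_+$ and $(\eta-|s_1+s_2+\eta-Y|)_+$. The density of $s_1-s_2$ on $[-\eta,\eta]$ is $1+O(\eta)$, and the density of $s_1+s_2$ at $x\in[0,1]$ is $x+O(\eta)$. The two expectations are thus

$$\tfrac23\eta^3(1+O(\eta))\qquad\text{and}\qquad\tfrac23\eta^3(\mathbb EY+O(\eta)).$$

Fix $\eta$ so small that (1) is negative. Now partition $[0,1]$ into finitely many short intervals, each of which has positive measure under $\pi$. Replace each endpoint of $\Gamma$ by a sample from $\pi$ conditioned on the part containing it. The new interval is admissible. By continuity, (1) stays negative if the parts are short enough. □

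## A Linear Radius Above e

We now show that small swaps would force $\alpha(G)/n$ to be almost as large as $\beta$. Fix $\varepsilon\in(0,1)$, and let $L=L(n)$ be integers with $L\to\infty$ and $L\le\varepsilon n$. We measure how well independent sets can be repaired by

$$\Psi(G):=\max_I\min_J\Big(\operatorname{def}(J)+\frac Ln|J\setminus I|-\varepsilon\operatorname{def}(I)\Big),$$

where $I$ and $J$ range over the independent sets of $G$. We keep the factor $L/n$ when applying this definition to subgraphs.

**Lemma 8.** *If $kL\le\varepsilon n$, then $\Psi(G)\le\operatorname{gap}_k(G)$. Moreover, $|\Psi(G-v)-\Psi(G)|\le3$ for every vertex $v$.*

*Proof.* Hill-climbing from $I$ reaches a $k$-optimal set $J$ after at most $\operatorname{def}(I)$ swaps. Then $\frac Ln|J\setminus I|\le\varepsilon\operatorname{def}(I)$, which proves the first claim. The map $I\mapsto I\setminus\{v\}$ sends the independent sets of $G$ onto those of $G-v$, and it changes each of the three terms by at most 1. □

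Our aim is to prove that $\Psi(G)>\varepsilon L$ whp when $\varepsilon$ is small in terms of $c$. **For Lemmas 9 to 12, we assume the opposite:** there is some $q>0$ such that $\Pr(\Psi(G)\le\varepsilon L)\ge q$ for infinitely many $n$. We consider only these $n$.

**Conditioning.** By averaging, there is a level $\theta\in[\varepsilon L,2\varepsilon L]$ with $\Pr(|\Psi(G)-\theta|\le3)=o(1)$. We write $\Pr^*$ and $\mathbb E^*$ for probability and expectation conditioned on

$$\mathcal E:=\{\Psi(G)\le\theta\}.$$

Since $\Pr(\mathcal E)\ge q$, events that hold whp also hold whp under $\Pr^*$.

We write $a\lesssim a'$ if $\limsup_n(a-a')\le f(\varepsilon)$ for a function $f$ that depends only on $c$ and tends to 0 with $\varepsilon$. In particular, $f$ depends neither on $q$ nor on the sequence $L$. We write $a\simeq a'$ if this holds in both directions.

Let $y$ be a uniform vertex of $G$, independent of everything else. The average of $(\deg v+1)^2$ over all $v$ converges in $L^1$ to a constant. Hence, $\mathbb E^*(\deg y+1)^2$ is at most this constant plus $o(1)$. By the Cauchy–Schwarz inequality,

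$$0\le\xi\le1\ \text{ and }\ \mathbb E^*\xi\simeq0\quad\Longrightarrow\quad\mathbb E^*[(\deg y+1)\xi]\simeq0.\tag{2}$$

**The reference solution.** Extend $G$ to a random graph $H=G(n+L,c/n)$ by adding a set $W$ of $L$ new vertices. Choose a maximum independent set $\hat I$ of $H$ uniformly at random, and put $I:=\hat I\cap V$. We write $I_v$ for the indicator of $v\in I$.

We have $\operatorname{def}(I)\le L$. On $\mathcal E$, there is therefore an independent set $J$ of $G$ with

$$\operatorname{def}(J)\le3\varepsilon L\qquad\text{and}\qquad|J\setminus I|\le3\varepsilon n.\tag{3}$$

**Pins.** Let $m:=\lceil\sqrt\varepsilon L\rceil$. Choose independent uniform vertices $z_1,\dots,z_m\in V$ and an independent uniform $\tau\in\{0,\dots,m-1\}$. With neighborhoods taken in $G$, put

$$Q_j:=N[\{z_1,\dots,z_j\}]\setminus I,\qquad Q:=Q_\tau.$$

Deleting $Q$ makes solutions conform to $I$ around the *pins* $z_1,\dots,z_\tau$. The number $m$ is chosen between $\varepsilon L$ and $L$ for two reasons. Since $m\gg\varepsilon L$, a typical pin is almost free. Since $m\ll L$, the pins reveal almost nothing about the neighborhood of a typical vertex.

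**Messages.** Let $R$ be a multiset of $\mathrm{Po}(r)$ independent uniform vertices, where $r:=1/\varepsilon$. For $U\subseteq V$, define

$$\Phi(U):=\mathbb E_R\,\alpha\big(G-(Q\cup R\cup U)\big),$$

where the average is over $R$ only. The function $\Phi$ is nonincreasing, and it drops by at most 1 when a vertex is added to $U$. Put

$$x_v:=\Phi(\emptyset)-\Phi(\{v\}),\qquad x_{u\to v}:=\Phi(\{v\})-\Phi(\{u,v\}),$$

$$b_v:=\Phi(N(v))-\Phi(\{v\}),\qquad\kappa_v:=\Phi(\emptyset)-\Phi(N[v]\setminus I),\qquad S_v:=\sum_{u\in N(v)}x_{u\to v}.$$

Thus, $\kappa_v$ is the cost of one more pin at $v$. Let $\pi$ be the empirical distribution of $(x_u)_{u\in V}$, and let $\pi_y$ be that of $(x_{u\to y})_{u\in V}$. Both are random measures on $[0,1]$.

**Lemma 9.** *We have $\mathbb E^*\kappa_y\simeq0$.*

*Proof.* Condition on $H$ and $\hat I$, assume that $\mathcal E$ holds, and fix $J$ as in (3). The vertex $y$ can play the role of $z_{\tau+1}$, so averaging over $\tau$ gives a telescoping sum. The conditional expectation of $\kappa_y$ is therefore

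$$\frac1m\mathbb E\big[\alpha(G-R)-\alpha(G-(Q_m\cup R))\big]\le\frac1m\big(\operatorname{def}(J)+r+\mathbb E|J\cap Q_m|\big).$$

A vertex $v$ lies in $Q_m$ only if $v\notin I$, and then with probability at most $m(\deg v+1)/n$. The right-hand side is thus at most

$$3\sqrt\varepsilon+o(1)+\frac1n\sum_{v\in J\setminus I}(\deg v+1).$$

By (2) and (3), the expectation of the last term is $\simeq0$. □

Let $D:=\{u_1,\dots,u_d\}$, where $d\sim\mathrm{Po}(c)$ and the $u_i$ are uniform in $V$, all independent of each other and of everything else. Whp, the $u_i$ are distinct. Let $\Phi_y$ be the function $U\mapsto\Phi(U\cup\{y\})$.

**Lemma 10.** *Under $\Pr^*$, the total variation distance between the laws of $(\Phi_y,N(y))$ and $(\Phi_y,D)$ is $\simeq0$.*

*Proof.* We first work without conditioning on $\mathcal E$. Let $Z:=\{z_1,\dots,z_\tau\}$, and let $\mathcal F_0$ be the information given by $y$, $G-y$, and $Z$. Put

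$$Q':=N_{G-y}[Z\setminus\{y\}]\setminus I,$$

and let $\mathcal F$ consist of $\mathcal F_0$ and $Q'$.

For $w\in W\cup\{y\}$, let $D_w:=N_H(w)\cap(V\setminus\{y\})$, so that $D_y=N(y)$. Given $\mathcal F_0$, these $L+1$ sets are independent with a common law $\nu$, which includes each vertex independently with probability $c/n$. The set $\hat I$ is chosen uniformly, and $Q'$ depends on it only through $\hat I\cap(V\setminus\{y\})$. Hence, the sets $D_w$ are still exchangeable given $\mathcal F$.

Given $\mathcal F_0$, the set $Q'$ has at most $2^s$ possible values, where $s:=|N_{G-y}[Z\setminus\{y\}]|$. By Chebyshev's inequality, $s\le(c+2)m$ whp. With probability at least $1-2^{-m}$, the value taken by $Q'$ has conditional probability at least $2^{-s-m}$.

When both events occur, the joint law of the $D_w$ given $\mathcal F$ has relative entropy at most $(c+3)m$ with respect to $\nu^{\otimes(L+1)}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By exchangeability, the law of $D_y$ given $\mathcal F$ has relative entropy at most $(c+3)m/L=O(\sqrt\varepsilon)$ with respect to $\nu$.

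We apply Pinsker's inequality and note that $\nu$ is within $o(1)$ of the law of $D$. Thus, whp the law of $N(y)$ given $\mathcal F$ is within total variation distance $O(\varepsilon^{1/4})+o(1)$ of the law of $D$.

The function $\Phi'(U):=\mathbb E_R\,\alpha(G-(Q'\cup R\cup U\cup\{y\}))$ and the event $\mathcal E':=\{\Psi(G-y)\le\theta\}$ are both determined by $\mathcal F$. By Lemma 8 and the choice of $\theta$, the events $\mathcal E$ and $\mathcal E'$ differ with probability $o(1)$. In particular, $\Pr(\mathcal E')\ge q-o(1)$.

Hence, the claim holds with $\Phi'$ in place of $\Phi_y$ when we condition on $\mathcal E'$, and therefore also when we condition on $\mathcal E$. Finally, $\Phi'=\Phi_y$ unless $y\in Z$, and $\Pr^*(y\in Z)\le m/n\simeq0$. □

The messages $x_{u\to y}$ and their distribution $\pi_y$ are functions of $\Phi_y$. By Lemma 10, the messages that $y$ receives from its neighbors thus behave like $\mathrm{Po}(c)$ independent samples from $\pi_y$. By coupling and the Cauchy–Schwarz inequality, as in (2), we may replace $N(y)$ by $D$ in the expectation of any function of $(\Phi_y,N(y))$ that lies between 0 and $|N(y)|+1$.

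Next, we show that averaging over $R$ makes the messages additive. Put $\operatorname{err}_v:=|b_v-(1-S_v)|$.

**Lemma 11.** *We have $\mathbb E^*\operatorname{err}_y\simeq0$. Moreover, $\mathbb E^*|x_{u\to y}-x_u|\le\sqrt\varepsilon$ for an independent uniform vertex $u$.*

*Proof.* Let $g$ be a function of $R$ with values in $[0,1]$, and let $w$ be a uniform vertex. Let $\sigma(w)\in\{-1,1\}$ be the sign of $\mathbb E_Rg(R+w)-\mathbb E_Rg(R)$. The Mecke formula gives

$$\mathbb E_w\big|\mathbb E_Rg(R+w)-\mathbb E_Rg(R)\big|=\frac1r\,\mathbb E_R\Big[g(R)\Big(\sum_{v\in R}\sigma(v)-r\,\mathbb E_w\sigma(w)\Big)\Big]\le\frac1{\sqrt r},$$

because the sum has variance $r$.

Now fix $G$, $Q$, a vertex $u$, and a set $U$. The difference $\Delta_u(U):=\Phi(U)-\Phi(U\cup\{u\})$ has the form $\mathbb E_Rg(R)$ for such a function $g$. Hence,

$$\mathbb E_w|\Delta_u(U\cup\{w\})-\Delta_u(U)|\le\sqrt\varepsilon.\tag{4}$$

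Taking $U=\emptyset$ and $w=y$ proves the second claim.

For the first claim, write

$$\Phi_y(\emptyset)-\Phi_y(D)=\sum_{i=1}^d\Delta_{u_i}(\{y,u_1,\dots,u_{i-1}\}).$$

Applying (4) a total of $i-1$ times shows that the $i$-th term differs from $x_{u_i\to y}$ by at most $(i-1)\sqrt\varepsilon$ in expectation. By Lemma 10, we obtain

$$\mathbb E^*\big|\Phi(\{y\})-\Phi(N[y])-S_y\big|\simeq0.$$

Once $N(y)$ is deleted, $y$ is isolated. Thus,

$$\Phi(N(y))=\Phi(N[y])+1-\Pr\nolimits_R(y\in Q\cup R).$$

The expectation of the last probability is at most $\frac mn\mathbb E^*(\deg y+1)+\frac rn\simeq0$. Substituting into the definition of $b_y$ completes the proof. □

We now express the size of $I$ in terms of the messages.

**Lemma 12.** *We have $\mathbb E^*|I|/n\gtrsim\beta$.*

*Proof.* We start with three deterministic inequalities. First, every vertex $v$ satisfies

$$(b_v)_+\le x_v\le I_vb_v+\kappa_v.\tag{5}$$

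The left inequality follows from the monotonicity of $\Phi$. If $v\in I$, then $N[v]\setminus I=N(v)$, and the right inequality is an equality. If $v\notin I$, then $v\in N[v]\setminus I$ and hence $x_v\le\kappa_v$.

Second, every edge $\{u,v\}$ satisfies

$$x_{v\to u}\ge(b_v+x_{u\to v})_+,\tag{6}$$

because $x_{v\to u}\ge0$ and $\Phi(\{u\})\ge\Phi(N(v))$.

Third, every edge $\{u,v\}$ satisfies

$$I_vx_{u\to v}+I_ux_{v\to u}\ge\min(x_{u\to v},x_{v\to u})-\min(1,\kappa_v).\tag{7}$$

This is clear if $u$ or $v$ belongs to $I$. Otherwise, $\{u,v\}\subseteq N[v]\setminus I$, and hence $x_{u\to v}\le\min(1,\kappa_v)$.

By Lemma 11,

$$\mathbb E^*|I|/n=\mathbb E^*I_y\simeq\mathbb E^*[I_yb_y]+\mathbb E^*[I_yS_y].\tag{8}$$

For the first term, (5) and Lemmas 9 to 11 give

$$\mathbb E^*[I_yb_y]\gtrsim\mathbb E^*(b_y)_+\simeq\mathbb E^*(1-S_y)_+\simeq\mathbb E^*\int x\,(T\pi_y)(dx).\tag{9}$$

For the second term, counting each edge from both ends gives

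$$\sum_vI_vS_v=\frac12\sum_v\sum_{u\in N(v)}(I_vx_{u\to v}+I_ux_{v\to u}).$$

We apply (7) and (6), and then replace $b_y$ by $1-S_y$. The errors are at most $\deg(y)\min(1,\kappa_y)$ and $\deg(y)\min(1,\operatorname{err}_y)$. Their expectations are $\simeq0$ by (2) and Lemmas 9 and 11. Thus,

$$\mathbb E^*[I_yS_y]\gtrsim\frac12\mathbb E^*\sum_{u\in N(y)}\min\big(x_{u\to y},(1-S_y+x_{u\to y})_+\big)\simeq\frac c2\,\mathbb E^*M(\pi_y,T\pi_y),\tag{10}$$

where the last step uses Lemma 10 and the Mecke formula.

It remains to replace $T\pi_y$ by $\pi_y$ in (10). By (5), we have $|x_y-(b_y)_+|\le\kappa_y$, and hence $\mathbb E^*|x_y-(1-S_y)_+|\simeq0$. Using Lemma 10 and the second claim of Lemma 11, we get

$$\begin{aligned}\mathbb E^*M(\pi_y,T\pi_y)&\simeq\mathbb E^*\!\int\min(x,(1-S_y)_+)\,\pi_y(dx)\\&\simeq\mathbb E^*\!\int\min(x,x_y)\,\pi(dx)=\mathbb E^*M(\pi,\pi)\simeq\mathbb E^*M(\pi_y,\pi_y).\end{aligned}$$

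The equality holds because $y$ is uniform and independent of $\Phi$. Together with (8) to (10), this yields $\mathbb E^*|I|/n\gtrsim\mathbb E^*\mathcal B(\pi_y)\ge\beta$. □

Combining Lemmas 7 and 12 gives the second half of the threshold.

**Theorem 13.** *For every $c>e$ there is a constant $\gamma>0$ such that, for every sequence of positive integers $k=o(n)$, the graph $G=G(n,c/n)$ satisfies*

$$\operatorname{gap}_k(G)\ge\gamma n/k\qquad\text{whp}.$$

*Moreover, for every $\delta>0$ there is some $\gamma'>0$ such that $\Pr(\rho(G)\ge\gamma'n)\ge1-\delta$ for all large $n$.*

*Proof.* Choose $\varepsilon$ so small that the error $f(\varepsilon)$ in Lemma 12 is less than $\beta-\limsup_n\mathbb E\alpha(G)/n$. This is possible by Lemma 7, and the choice depends only on $c$.

Suppose that $\Psi(G)>\varepsilon L$ does not hold whp, so that Lemma 12 applies. By Azuma's inequality, $\alpha(G)/n$ is within $o(1)$ of its mean whp. Hence,

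$$\mathbb E^*|I|/n\le\mathbb E^*\alpha(G)/n\le\mathbb E\alpha(G)/n+o(1),$$

which contradicts Lemma 12. Thus, $\Psi(G)>\varepsilon L$ whp for every sequence $L\to\infty$ with $L\le\varepsilon n$.

Taking $L:=\lfloor\varepsilon n/k\rfloor$ and applying Lemma 8 gives $\operatorname{gap}_k(G)>\varepsilon L\ge\varepsilon^2n/(2k)$ whp.

If the last claim failed, then there would be integers $n_1<n_2<\cdots$ such that $\Pr(\rho(G)<n_j/j)>\delta$ for $n=n_j$. Setting $k(n_j):=\lceil n_j/j\rceil$, and $k(n):=1$ for all other $n$, would contradict the first claim. □

The proof also describes the geometry of near-optimal solutions. Let $I$ attain the maximum in $\Psi(G)>\varepsilon L$. Taking $J$ to be maximum shows that $\operatorname{def}(I)<L/\varepsilon$. Moreover, every $J$ with deficit at most $\varepsilon L/2$ satisfies $|J\setminus I|>\varepsilon n/2$. Hence, however slowly $L$ grows, whp some vertex cover of excess $O(L)$ is at linear distance from all minimum covers.

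## Conclusion

On $G(n,c/n)$ with constant $c$, the radius at which all local optima become global is logarithmic for $c<e$ and linear in probability for $c>e$. Several questions remain.

First, we have not determined the sufficient radius at $c=e$. Second, we do not know whether the bound $\Omega(n/k)$ is tight for $c$ slightly above $e$. In particular, $k$-swap local search might still be an approximation scheme there.

Third, Theorem 13 shows that bad local optima exist, but not that a given rule for choosing swaps reaches them from a greedy or random initial cover. Deciding this would answer the question of Katzmann and Komusiewicz (2017) about initial covers more fully.

Finally, Lemmas 1 and 2 hold for all graphs. It would be interesting to measure the crown sizes in real-world networks and to locate the threshold for heavy-tailed degree distributions.
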